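# Spurious Quantile Partial Correlation with High-Dimensional Predictors: An Exact Three-Quarters Law for Gaussian Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far uniform bounds for the sample quantile partial correlation (QPC), such as that of Chen and Lee (2024), can be improved when conditioning sets may depend on the data. We study a linear quantile model with $p\ge n$ independent, identically distributed, short-memory Gaussian predictor series. The errors are independent of the predictors, geometrically $\beta$-mixing, and have regular densities. Conditioning sets contain the relevant predictors (at most $r$) and up to $r$ others, where $r\to\infty$ and $r\log p=o(n/\log^8n)$. The largest sample QPC of an irrelevant predictor is then asymptotically equivalent to
$$\sqrt{\frac{2\Lambda\log p}{n}}+\frac{2^{5/4}}{3^{3/4}}\Big(\frac{\Lambda}{\pi\tau(1-\tau)}\Big)^{1/4}\Big(\frac{r\log(p/r)}{n}\Big)^{3/4},$$
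where $\tau$ is the quantile level and $\Lambda$ is a long-run variance. The usual normal limit survives every such choice of controls if and only if $r^3\log^3p=o(n)$. The exponent $3/4$ is also attained by bounded i.i.d. predictors when $r\le p^{1/2-c}$.

*Keywords: variable screening; spurious correlation; $\beta$-mixing; quantile regression; Bahadur–Kiefer representation.*

## 1 Introduction

Forecasts of growth-at-risk (Adrian et al., 2019) are quantile regressions fitted to short samples, often with more candidate predictors than observations. A researcher must decide which predictors matter, and which others to hold fixed while deciding. Both choices are usually made from the same data.

Quantile partial correlation (Li et al., 2015) is a natural tool for the first choice. Ma et al. (2017) build screening algorithms on it, and Chen and Lee (2024) extend their theory to $\beta$-mixing data. The central theorem of Chen and Lee bounds the error of the sample QPC uniformly over predictors. Its proof attaches one nonrandom conditioning set to each predictor, whereas the algorithms estimate these sets. A guarantee that does not depend on the selection rule must be uniform over conditioning sets too. The same maximum arises in extreme bounds analysis (Leamer, 1983) and post-selection inference (Berk et al., 2013).

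Related maxima have been studied. Fan et al. (2018) and Fan and Zhou (2016) derive the distribution of the best spurious fit from $r$ irrelevant predictors, the latter including median regression. For individual least squares coefficients, with Gaussian errors and an independent sub-Gaussian design, Bachoc et al. (2018) obtain the uniform rate $\sqrt{\log p/n}+r\log(ep/r)/n$.

For quantile regression, the available upper bounds have a remainder of order $(r\log p/n)^{3/4}$, sometimes with further logarithms (Belloni et al., 2015; Bradic and Kolar, 2017). It leads to the condition $r^3\log^3p=o(n)$ in Belloni et al. (2015). The exponent goes back to Bahadur (1966), and Kiefer (1967) found the exact constant for a single sample quantile. We know of no matching lower bound for the effect of choosing controls.

This paper supplies that lower bound and the exact constant, for mutually independent Gaussian predictor series and errors independent of them. A choice of $r$ irrelevant controls can move the sample QPC of every irrelevant predictor, in either direction, by $K(r\log(p/r)/n)^{3/4}$ and asymptotically no further. This gives the smallest screening threshold that is safe under arbitrary selection of additional controls. It also shows that the cubic condition is necessary for normality under such selection. A second example gives the same exponent with bounded predictors.

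Section 2 describes the framework, Section 3 states the results, and Section 4 concludes. Proofs are in the appendix.

We write $\psi_\tau(u)=\tau-1(u<0)$ and $\rho_\tau(u)=u\psi_\tau(u)$, with $\tau\in(0,1)$ fixed. The Euclidean norm is $\|\cdot\|$, and $\|U\|_a=(E|U|^a)^{1/a}$. Positive constants $c,C$ may change between lines. "W.p.a.1" means with probability approaching one.

## 2 Model Framework and Spurious QPC

Consider
$$Y_{t+1}=X_t^T\beta+\varepsilon_t,\qquad t=1,\dots,n,$$
where $X_t=(X_{t,0},\dots,X_{t,p})^T$ and $X_{t,0}=1$. Let $M\subset\{0,\dots,p\}$ be a nonrandom set that contains the support of $\beta$, with $|M|\le r$. An intercept is fitted when $0\in M$. The predictors in $\mathcal J=\{1,\dots,p\}\setminus M$ are irrelevant. For $j\in\mathcal J$, the admissible conditioning sets are
$$\mathcal S_j=\{M\cup T:\ T\subset\mathcal J\setminus\{j\},\ |T|\le r\}.$$

Let $\hat\alpha_S$ be any minimizer of $\sum_t\rho_\tau(Y_{t+1}-X_{t,S}^T\alpha)$. Let $\hat\theta$ and $\hat\sigma^2$ be the coefficient and mean squared residual in the least squares regression of $X_{t,j}$ on $X_{t,S}$. The sample QPC is
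$$\hat q(j|S)=\frac{n^{-1}\sum_t\psi_\tau(Y_{t+1}-X_{t,S}^T\hat\alpha_S)(X_{t,j}-X_{t,S}^T\hat\theta)}{\sqrt{\tau(1-\tau)\hat\sigma^2}}.$$

Under the assumptions below, its population counterpart is zero for every admissible pair, so $\hat q(j|S)$ is pure estimation error. We compare it with the oracle statistic
$$L_j=\frac{\sum_t\psi_\tau(\varepsilon_t)X_{t,j}}{n\sqrt{\tau(1-\tau)}},$$
which does not involve $S$. The size of the search is measured by
$$N=r\log(p/r),\qquad h=\sqrt{N/n}.$$

## 3 Theory of Spurious QPC

### 3.1 The existing bound

Theorem 1 of Chen and Lee (2024) concerns bounded predictors and conditioning sets of size at most $r$. It states an error bound $Cr^{1/2}n^{-\kappa}$, for $\kappa<1/4$, with failure probability at most
$$Cp\big(re^{-cn^{1-2\kappa}/r}+e^{-cn^{1-4\kappa}}+n^{1/2}e^{-B\sqrt n}\big).$$
Because of the middle term, the radius it can deliver is at least of order $r^{1/2}(\log p/n)^{1/4}$. This is before any allowance for the choice of sets.

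### 3.2 Exact asymptotics under Gaussian predictors

**Assumption 3.1.** The errors form a strictly stationary sequence, independent of the predictors, whose law does not depend on $n$. Their $\beta$-mixing coefficient at lag $k$ is at most $Ce^{-Bk}$ for some $B>0$, and $P(\varepsilon_t<0)=\tau$. They have a bounded density $f$, continuous at zero, with $f(0)>0$. The pairs $(\varepsilon_0,\varepsilon_k)$, $k\ge1$, have uniformly bounded densities.

**Assumption 3.2.** The $p$ predictor series are independent copies of a fixed centered stationary Gaussian sequence. Its autocovariance satisfies $\gamma(0)=1$ and $G:=\sum_{k\in\mathbb Z}|\gamma(k)|<\infty$, and
$$\Lambda:=\sum_{k\in\mathbb Z}\gamma(k)\,\mathrm{corr}\{\psi_\tau(\varepsilon_0),\psi_\tau(\varepsilon_k)\}>0.$$

**Assumption 3.3.** $p\ge n$, $r\to\infty$, and $r\log p=o(n/\log^8n)$.

*Remark 1.* Assumption 3.1 allows i.i.d. errors and stationary Gaussian autoregressions. Assumption 3.2 covers the VAR(1) simulation design of Chen and Lee with the cross-sectional correlation set to zero. If the errors are serially independent, then $\Lambda=1$. Assumption 3.3 allows $r\log p$ to come within a logarithmic factor of $n$.

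Define
$$K=\frac{2^{5/4}}{3^{3/4}}\Big(\frac{\Lambda}{\pi\tau(1-\tau)}\Big)^{1/4}.$$

**Theorem 1.** *Under Assumptions 3.1–3.3, for each choice of sign,*
$$\max_{j\in\mathcal J}\Big|\,h^{-3/2}\max_{S\in\mathcal S_j}\pm\{\hat q(j|S)-L_j\}-K\Big|\xrightarrow{P}0 .$$

The constant comes from dividing a budget. The number of available sets is about $e^N$. An extremal set spends a third of the exponent $N$ on correlating with the quantile score, which displaces the fitted quantile by order $h$. About $nh$ residuals then change sign. The other two thirds are spent on aligning these changes with predictor $j$.

The same trade-off produces the factor $2^{5/4}3^{-3/4}$ in Kiefer (1967), with $\log\log n$ in place of $N$. The main additional difficulty here is to show that the overlapping sets attain what $e^N$ independent trials would attain.

The next result also covers regression coefficients. Let $\hat b(j|S)$ be the coefficient of predictor $j$ in the quantile regression on $S\cup\{j\}$, and put $\tilde q(j|S)=f(0)\hat b(j|S)/\sqrt{\tau(1-\tau)}$.

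**Theorem 2.** *Under Assumptions 3.1–3.3,*
$$\max_{j\in\mathcal J}\max_{S\in\mathcal S_j}|\hat q(j|S)|=(1+o_P(1))\,v_n^*,\qquad v_n^*=\sqrt{\frac{2\Lambda\log p}{n}}+K\Big(\frac{r\log(p/r)}{n}\Big)^{3/4}.$$
*The same holds for $\tilde q$.*

Fix $\eta\in(0,1)$. W.p.a.1, the screening threshold $(1+\eta)v_n^*$ excludes all predictors in $\mathcal J$ however the admissible sets are chosen, and $(1-\eta)v_n^*$ does not. By Theorem 1, at the threshold $(1-\eta)Kh^{3/2}$ every one of them passes for some set. Serial dependence enters only through $\Lambda$, with power $1/2$ in the first term and $1/4$ in the second.

The second term dominates once $r^3\log p\gg n$. In the least squares bound of Bachoc et al. (2018), this happens only when $r^2\log p\gg n$. Chen and Lee's QPCS algorithm uses conditioning sets of size $r\asymp\sqrt{n/\log n}$. At this size, with $p$ polynomial in $n$, the least squares rate is $(\log n/n)^{1/2}$, while $v_n^*\asymp(\log n/n)^{3/8}$.

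We now turn to a single predictor.

**Proposition 3.1.** *Let Assumptions 3.1–3.3 hold and let $j\in\mathcal J$ be nonrandom. Then $\sqrt n\,\hat q(j|\hat S)\Rightarrow\mathcal N(0,\Lambda)$ for every sequence of data-dependent $\hat S\in\mathcal S_j$ if and only if*
$$r^3\log^3p=o(n).$$
*If $N^3/n\to c\in(0,\infty)$, the set that maximizes $\hat q(j|S)$ gives the limit $\mathcal N(Kc^{1/4},\Lambda)$. Both statements also hold for $\tilde q$.*

At $\tau=1/2$, the numerator of the QPC is an orthogonal score of the kind used by Belloni et al. (2015). All fits considered here are sparse and converge at rate $h$. Their cubic condition therefore cannot be relaxed by an argument that uses only the sparsity and rate of the nuisance estimators. It may still be relaxed for particular estimators.

### 3.3 A lower bound under bounded predictors

Gaussian predictors violate the boundedness assumption of Chen and Lee. The exponent does not depend on this.

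**Proposition 3.2.** *Let Assumptions 3.1 and 3.3 hold, with $r\le p^{1/2-c_0}$ for some $c_0\in(0,1/2)$. Let the $X_{t,l}$, $l\ge1$, be independent and uniform on $\{-1,1\}$. There are constants $c,C>0$ such that, for any nonrandom $j\in\mathcal J$, w.p.a.1,*
$$ch^{3/2}\le\max_{S\in\mathcal S_j}\{\hat q(j|S)-L_j\}\le\max_{l\in\mathcal J}\max_{S\in\mathcal S_l}|\hat q(l|S)-L_l|\le Ch^{3/2}.$$

Take $\beta=0$, $M=\emptyset$ and i.i.d. errors uniform on $[-\tau,1-\tau]$. The data are then i.i.d. and bounded, the population Gram matrix is the identity, and the conditional density is constant on its support. The sample cross-moment bound in Chen and Lee's Assumption 3.2 holds w.p.a.1, uniformly over sets. Since $L_j$ is symmetric, $\max_S\hat q(j|S)\ge ch^{3/2}$ with probability at least $1/2-o(1)$. In this range of $(r,p)$, no version of their theorem that covers arbitrary data-dependent sets can have radius $o((r\log p/n)^{3/4})$.

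## 4 Summary

For independent Gaussian predictor series and mixing errors independent of them, we have found the exact size of the largest spurious QPC. Searching over controls contributes a Bahadur–Kiefer term, which is of larger order than its least squares counterpart and also appears with bounded predictors. The results describe the worst case over selection rules. We do not claim that the QPCS or QPCFR algorithms select extremal sets. The constant for cross-correlated or endogenous predictors remains open.

## Appendix A: Proofs

### A.1 Cited results and conventions

We use three published results.

**(R1)** (Chen, Dafnis and Paouris, 2015, Theorem 1.) Let $\xi_1,\dots,\xi_k$ be jointly Gaussian vectors, each standard, with joint covariance $\Sigma$, and let $\varphi_i\ge0$ be measurable. If $\Sigma\le bI$, then $E\prod_i\varphi_i(\xi_i)\le\prod_i\|\varphi_i(\xi_i)\|_b$. If $\Sigma\ge aI$ with $a>0$, then $E\prod_i\varphi_i(\xi_i)\ge\prod_i\|\varphi_i(\xi_i)\|_a$.

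**(R2)** (Nelson, 1973.) If $\xi,\xi'$ are jointly Gaussian standard vectors with cross-covariance $\varrho I$, then $\|E(\varphi(\xi)|\xi')\|_{1+\delta}\le\|\varphi(\xi)\|_{1+\varrho^2\delta}$ for $\delta>0$.

**(R3)** (Gärtner–Ellis; Dembo and Zeitouni, 1998, Theorem 2.3.6.) Suppose $N^{-1}\log Ee^{N\lambda^TH_n}$ converges for all $\lambda\in\mathbb R^2$ to a positive definite quadratic form. Then $H_n$ satisfies the large deviation principle (LDP) with speed $N$, and the rate is the Legendre transform of that form.

Multiplying the response by $f(0)$ changes neither $\hat q$ nor $\tilde q$, so we take $f(0)=1$. Assumption 3.3 gives, for large $n$,
$$r+\log p=o(N),\quad nh\ge\sqrt n,\quad h\log^4n\to0,\quad nh^{3/2}=\sqrt{nhN}=Nh^{-1/2}.\tag{A.1}$$

Put $\psi_t=\psi_\tau(\varepsilon_t)$, $\psi=(\psi_t)_{t\le n}$, $\Gamma=(\gamma(t-t'))_{t,t'\le n}$ and $\sigma^2=\tau(1-\tau)\Lambda$. Lemmas 1–4 hold both for Gaussian predictors and for the random signs of Proposition 3.2. In the latter case $\Gamma=I$ and $G=\Lambda=1$.

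### A.2 Introduction of auxiliary lemmas

Let $F$ be the error distribution function and $F_n(x)=n^{-1}\#\{t:\varepsilon_t<x\}$. Put $\ell=(\log n)^{3/4}$ and $J=\{t:|\varepsilon_t|\le h\ell\}$. Let $J_1$ consist of the elements of $J$ that have no other element of $J$ within distance $\ell$.

**Lemma 1.** *W.p.a.1, for all $x,y$,*
$$|F_n(x)-F_n(y)-F(x)+F(y)|\le n^{-1/32}|F(x)-F(y)|+Cn^{-7/8}.$$
*Moreover, $F_n(0)-\tau=o_P(h)$, $\psi^T\Gamma\psi/n\to\sigma^2$ in probability, and $|J\setminus J_1|=o_P(nh/\ell^2)$.*

Every subsequence has a further subsequence along which these statements hold almost surely. We may therefore condition on the errors. **Outside the proof of Lemma 1, the errors are nonrandom and satisfy its conclusions with ordinary limits.** The unconditional results follow by bounded convergence. In particular,
$$\text{an interval of length }d\text{ contains at most }C(nd+n^{1/8})\text{ errors},\tag{A.2}$$
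$$|F_n(x)-F_n(y)-(x-y)|\le\{Cn^{-1/32}+\omega(|x|\vee|y|)\}|x-y|+Cn^{-7/8},\tag{A.3}$$
where $\omega(u)=\sup_{|x|\le u}|f(x)-1|$ is bounded and tends to zero with $u$.

**Lemma 2.** *If $U_t$ is a function of $X_t$ and $\sum_tEU_t^2e^{|U_t|}\le V$, then for $x>0$,*
$$P\Big(\Big|\sum_t(U_t-EU_t)\Big|>2G(\sqrt{Vx}+x)\Big)\le2e^{-x}.$$

For $a\in\mathbb R^{p+1}$ define
$$g(a)=n^{-1}\sum_tX_t\psi_\tau(\varepsilon_t-X_t^Ta),\qquad D_j(a)=g_j(a)-g_j(0).$$
Call a vector *sparse* if it has at most $3r$ nonzero entries. Let $\|x\|_*$ be the maximum of $u^Tx$ over sparse unit vectors $u$. Subvectors are padded with zeros when necessary.

**Lemma 3.** *Fix $R,\eta>0$. W.p.a.1 the following hold for all $a,a'$ that have norm at most $Rh$, are supported on a common set of size at most $3r$, and satisfy $\|a-a'\|\le\eta h$.*

1. $\|g(a)-g(a')+a-a'\|_*=o(h)$.
2. *For all $j\ge1$,* $|g_j(a)-g_j(a')+a_j-a_j'|\le C\sqrt\eta\,h^{3/2}+o(1)(|a_j|+|a_j'|)$.
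3. *For all sparse unit $u$,* $n^{-1}\sum_t|u^TX_t|1(\varepsilon_t=X_t^Ta)=o(h^{3/2})$.

*The $o$ terms are uniform, and $C$ does not depend on $R$ or $\eta$.*

**Lemma 4.** *Put $\hat a_S=\hat\alpha_S-\beta$. There is a constant $R$ such that, w.p.a.1, $\|g(0)\|_*\le Rh$ and $\|\hat a_S\|\le Rh$ for all $S\supset M$ with $|S|\le3r$. Uniformly over $j\in\mathcal J$ and $S=M\cup T\in\mathcal S_j$,*
$$\|\hat a_S-g_T(0)\|=o_P(h),\tag{A.4}$$
$$\sqrt{\tau(1-\tau)}\,\{\hat q(j|S)-L_j\}=D_j(\hat a_S)+o_P(h^{3/2}),\tag{A.5}$$
$$\tilde q(j|S)=(1+o_P(1))\,\hat q(j|S)+o_P(h^{3/2}).\tag{A.6}$$

For $z,w\in\mathbb R^n$ and $s>0$, define $H_{z,s}(w)=(H_1(w),H_2(w))$ by
$$H_1(w)=\frac{\psi^Tw}{nh},\qquad H_2(w)=\frac1{nh^{3/2}}\sum_tz_t\{1(\varepsilon_t<0)-1(\varepsilon_t<shw_t)\}.$$
Suppose $z$ is the $j$th column of the design, $u$ is a nonrandom unit vector supported on $\mathcal J\setminus\{j\}$, and $w=(X_t^Tu)_{t\le n}$. Under Assumption 3.2, $w\sim\mathcal N(0,\Gamma)$ is independent of $z$, and
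$$u^Tg(0)=hH_1(w),\qquad D_j(shu)=h^{3/2}H_2(w).\tag{A.7}$$

**Lemma 5.** *Let Assumption 3.2 hold, and fix $s>0$ and $\varrho\in(0,1)$. Let $w,w''$ be independent $\mathcal N(0,\Gamma)$ vectors and $w'=\varrho w+\sqrt{1-\varrho^2}\,w''$. There are sets $\mathcal Z_n\subset\mathbb R^n$, which w.p.a.1 contain all $p$ predictor columns, such that for every sequence $z\in\mathcal Z_n$:*

1. *$H_{z,s}(w)$ satisfies the LDP with speed $N$ and rate*
$$\mathcal I_s(x,y)=\frac{x^2}{2\sigma^2}+\frac{\sqrt\pi\,y^2}{2s}.$$
2. *For large $n$, $P\big(\|H_{z,s}(w)-H_{z,s}(w')\|>C_s(1-\varrho)^{1/4}\big)\le e^{-2N}$, where $C_s$ does not depend on $\varrho$.*

Because the sequence $z$ is arbitrary, the resulting bounds are uniform over $\mathcal Z_n$.

**Lemma 6.** *Take $r$ groups of $m$ vectors, all independent $\mathcal N(0,\Gamma)$. For each choice $T$ of one vector per group, let $w_T$ be their sum divided by $\sqrt r$. Let $\delta\in(0,1]$, and let $\mathcal A$ be a Borel set with $\mu:=P(w_T\in\mathcal A)\ge m^{-r/(1+\delta)}$. Then*
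$$P(w_T\in\mathcal A\text{ for some }T)\ge2^{-r/\delta}.$$

The family $\{w_T\}$ is a sparse regression codebook. Venkataramanan and Tatikonda (2017) treat Euclidean balls $\mathcal A$ by refining the second moment method. We need general sets and use a moment of order $1+\delta$.

### A.3 Proof of Lemma 1

Divide the line into $\lceil n^{7/8}\rceil$ intervals of equal probability, called cells. Divide the time indices into residue classes modulo $\lceil3B^{-1}\log n\rceil$. The errors in each class are within total variation distance $Cn^{-2}$ of an i.i.d. sample (Yu, 1994).

For such a sample, each cell count is binomial with mean at least $cn^{1/8}/\log n$. Its relative error exceeds $n^{-1/32}$ with probability at most $2\exp(-cn^{1/16}/\log n)$. Take a union bound over cells and classes. Any interval consists of whole cells and parts of at most two others, which proves the first claim.

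Mixing gives $\mathrm{var}\,F_n(0)\le C/n=o(h^2)$. Next, $\psi^T\Gamma\psi/n=\sum_k\gamma(k)\hat c_k$, where $\hat c_k=n^{-1}\sum_{t\le n-|k|}\psi_t\psi_{t+|k|}$ is bounded by one and converges to $E\psi_0\psi_k$. Dominated convergence gives the limit $\sigma^2$. Finally, the bounded bivariate densities give $E|J\setminus J_1|\le Cn\ell(h\ell)^2$, and $h\ell^5\to0$. ∎

### A.4 Proof of Lemma 2

Since $\Gamma\le GI$, (R1) applies to the Gaussian rows with $b=G$. For random signs, use independence. For $|\lambda|\le1/G$, the inequalities $\log y\le y-1$ and $e^y\le1+y+y^2e^{|y|}/2$ give
$$\log Ee^{\lambda\sum_t(U_t-EU_t)}\le G^{-1}\sum_t\{\log Ee^{G\lambda U_t}-G\lambda EU_t\}\le G\lambda^2V/2.$$
Apply Markov's inequality with $\lambda=\pm G^{-1}\min(1,\sqrt{x/V})$. ∎

### A.5 Proof of Lemma 3

The law of $X_t$ does not depend on $t$, and $EX_tX_t^T=I$. The variables $u^TX_t$ are uniformly sub-Gaussian over unit vectors $u$.

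*The mean.* We have $Eg(a)=E[X_1\{\tau-F_n(X_1^Ta)\}]$. By (A.3) and Hölder's inequality, uniformly over $\|a\|,\|a'\|\le Rh$,
$$\|Eg(a)-Eg(a')+a-a'\|\le o(1)\|a-a'\|+Cn^{-7/8}.\tag{A.8}$$
If $j\ge1$ and $a_j'=0$, then $Eg_j(a')=0$ by independence. Taking $a'$ to be $a$ with coordinate $j$ set to zero gives
$$|Eg_j(a)+a_j|\le o(1)|a_j|+Cn^{-7/8}.$$
Write $\bar g=g-Eg$. Since $n^{-7/8}=o(h^{3/2})$, parts 1 and 2 will follow from
$$\|\bar g(a)-\bar g(a')\|_*\le C\sqrt\eta\,h^{3/2}.\tag{A.9}$$

*Chaining.* For $U_t=u^TX_t\{1(\varepsilon_t<X_t^Ta)-1(\varepsilon_t<X_t^Ta')\}$, (A.2) gives
$$\sum_tEU_t^2e^{|U_t|}=E\big[(u^TX_1)^2e^{|u^TX_1|}\,n|F_n(X_1^Ta)-F_n(X_1^Ta')|\big]\le C(n\|a-a'\|+n^{1/8}).$$

At the cost of a factor two, restrict $u$ to a $1/2$-net of the unit sphere on each support. For each support of $a$ and each $0\le k\le k_n=\lceil3\log_2n\rceil$, take an $\eta h2^{-k}$-net of the ball of radius $Rh$ with at most $(1+2^{k+1}R/\eta)^{3r}$ points. Let $a^{(k)}$ be the point nearest to $a$.

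The links of level $k\ge1$ are the pairs $(a^{(k)},a^{(k-1)})$. Those of level zero are the pairs $(a^{(0)},a'^{(0)})$. A link of level $k$ has length at most $3\eta h2^{-k}$. Since $r=o(N)$, for large $n$ there are at most $e^{C(k+1)N}$ choices of supports, $u$ and link, with $C$ absolute.

Apply Lemma 2 with $x$ a larger multiple of $(k+1)N$. W.p.a.1, the links together contribute to $n\|\bar g(a)-\bar g(a')\|_*$ at most
$$C\sum_{k\le k_n}\Big\{\sqrt{(n\eta h2^{-k}+n^{1/8})(k+1)N}+(k+1)N\Big\}\le C\sqrt\eta\,nh^{3/2}+C(n^{1/16}\sqrt N+N)\log^2n.$$
The last term is $o(nh^{3/2})$ by (A.1).

*The finest level.* Put $a^*=a^{(k_n)}$. W.p.a.1, $\max_{t,l}|X_{t,l}|\le C\sqrt{\log p}$, so $|X_t^T(a-a^*)|\le1/n$ for all $t$. Then both $|1(\varepsilon_t<X_t^Ta)-1(\varepsilon_t<X_t^Ta^*)|$ and $1(\varepsilon_t=X_t^Ta)$ are at most $1(|\varepsilon_t-X_t^Ta^*|\le1/n)$.

Let $U_t$ be this last indicator times $|u^TX_t|$. By (A.2), $\sum_tEU_t$ and $V$ are $O(n^{1/8})$. Lemma 2 with $x=CN\log n$ gives $\sum_tU_t=o(nh^{3/2})$ for all net points at once. This sum is a seminorm in $u$, so the bound extends to all sparse unit $u$. This proves part 3. Together with (A.8) it gives $\|\bar g(a)-\bar g(a^*)\|_*=o(h^{3/2})$, which completes (A.9). ∎

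### A.6 Proof of Lemma 4

Apply Lemma 2, with $V=Cn$ and $x=CN$, to $\psi_tu^TX_t$ and to $(u^TX_t)^2/8$, for $u$ in $1/4$-nets of the sparse unit spheres. Note that $\|Eg(0)\|=|\tau-F_n(0)|=o(h)$. W.p.a.1, therefore, $\|g(0)\|_*\le C_0h$, and every sample Gram matrix of at most $3r$ columns is within $Ch$ of the identity in operator norm. Hence $\|\hat\theta\|\le Ch$ and $\hat\sigma^2=1+O(h)$ uniformly.

Let $R=C_0+1$. If $a$ is supported on $S$ and $\|a\|=Rh$, Lemma 3(1) with $a'=0$ gives
$$a^Tg(a)\le Rh\{C_0h-Rh+o(h)\}<0.$$
Since $-g_S(a)$ is a subgradient of the average quantile loss, the loss at $\lambda a$ exceeds the loss at $a$ for every $\lambda>1$. Thus $\|\hat a_S\|\le Rh$.

The first-order condition is
$$g_S(\hat a_S)=n^{-1}\sum_tc_tX_{t,S}1(\varepsilon_t=X_t^T\hat a_S)\quad\text{for some }c_t\in[0,1].$$
Lemma 3(3) gives $\|g_S(\hat a_S)\|=o(h^{3/2})$, and Lemma 3(1) then gives $\|\hat a_S-g_S(0)\|=o(h)$. Also $E\|g_M(0)\|^2\le Gr/n+o(h^2)=o(h^2)$. This proves (A.4).

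The numerator of $\hat q(j|S)$ is $g_j(\hat a_S)-\hat\theta^Tg_S(\hat a_S)=g_j(\hat a_S)+o(h^{5/2})$. It is $O(h)$, so replacing $\hat\sigma$ by one costs $O(h^2)$. This proves (A.5).

Finally, $\max_{j\ge1}|g_j(0)|=O_P(\sqrt{\log p/n})=o_P(h)$ by Lemma 2. Hence $\|\hat a_{S\cup\{j\}}-\hat a_S\|=o_P(h)$ uniformly. Apply Lemma 3(2) to this pair with $\eta$ arbitrarily small, and use $g_j(\hat a_{S\cup\{j\}})=o(h^{3/2})$. We obtain $g_j(\hat a_S)=(1+o(1))\hat b(j|S)+o_P(h^{3/2})$, which gives (A.6). ∎

### A.7 Proof of Lemma 5

Put $P_t=P(\varepsilon_t<shw_t)$ and $d_t=1(\varepsilon_t<0)-P_t$. Define
$$v_t(\varrho)=\tfrac12P\{1(\varepsilon_t<shw_t)\ne1(\varepsilon_t<shw_t')\},\qquad v_t=v_t(0)=P_t(1-P_t).$$
Then $|d_t|=\min(P_t,1-P_t)\le2v_t$. By (A.3), for each fixed $\varrho\in[0,1)$,
$$\sum_tv_t(\varrho)=\frac n2E|F_n(shw_1)-F_n(shw_1')|=(1+o(1))\,nhs\sqrt{(1-\varrho)/\pi}.\tag{A.10}$$

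Write $\bar z_t=z_t1(|z_t|\le\ell)$. Let $\mathcal Z_n$ be the set of $z$ for which each of
$$\sum_t|z_t-\bar z_t|,\quad\Big|\sum_t\bar z_td_t\Big|,\quad\Big|\sum_t(\bar z_t^2-1)v_t\Big|,\quad\Big|\sum_t(\bar z_t^2-1)v_t(\varrho)\Big|$$
is at most $C\sqrt{nh\log p}$. When $z$ is a predictor column, each sum has mean $o(1)$. Lemma 2 applies to half of each sum, with $V=O(nh)$ and $x=2\log p$. Since $\log p\le nh$, a column lies outside $\mathcal Z_n$ with probability $O(p^{-2})$ if $C$ is large.

For $z\in\mathcal Z_n$, (A.1) shows that $H_2(w)$ differs by $o(1)$, uniformly in $w$, from
$$\bar H_2(w)=\frac1{nh^{3/2}}\sum_t\bar z_t\{P_t-1(\varepsilon_t<shw_t)\}.$$
It suffices to prove both claims for $(H_1,\bar H_2)$.

*Part 1.* Fix $\lambda\in\mathbb R^2$ and put $U_t=\lambda_2h^{1/2}\bar z_t\{P_t-1(\varepsilon_t<shw_t)\}$. Then $N(\lambda_1H_1+\lambda_2\bar H_2)=W_1+W_2$, where
$$W_1=\lambda_1h\psi^Tw+\sum_{t\in J_1}U_t,\qquad W_2=\sum_{t\notin J_1}U_t.$$
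The $U_t$ are centered and bounded by $|\lambda_2|h^{1/2}\ell=o(1)$. Hence, uniformly in $t$ and in bounded $\kappa$,
$$\log Ee^{\kappa U_t}=(1+o(1))\kappa^2EU_t^2/2.\tag{A.11}$$

By (A.10) and the definition of $\mathcal Z_n$, $\sum_tEU_t^2=N(\lambda_2^2s/\sqrt\pi+o(1))$. For $t\notin J$ we have $v_t\le e^{-\ell^2/(2s^2)}$, so
$$\sum_{t\notin J_1}EU_t^2\le\lambda_2^2h\ell^2\big(|J\setminus J_1|+ne^{-\ell^2/(2s^2)}\big)=o(N).$$
By (R1) with $b=G$, it follows that $0\le\log Ee^{\kappa W_2}=o(N)$ for every fixed real $\kappa$.

Now consider $\xi_0=\psi^Tw/\sqrt{\psi^T\Gamma\psi}$ together with $(w_t)_{t\in J_1}$. Their covariance matrix is within $o(1)$ of the identity in operator norm. Indeed, the absolute off-diagonal row sums within $J_1$ are at most $\sum_{|k|>\ell}|\gamma(k)|$, and by (A.2),
$$\sum_{t\in J_1}\mathrm{cov}(\xi_0,w_t)^2\le|J|G^2/\psi^T\Gamma\psi\le Ch\ell.$$
Both halves of (R1), with (A.11), now give
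$$N^{-1}\log Ee^{\kappa W_1}\to\kappa^2Q,\qquad Q=\tfrac12(\lambda_1^2\sigma^2+\lambda_2^2s/\sqrt\pi).$$

For conjugate exponents $\kappa,\kappa'>1$, Hölder's inequality gives
$$Ee^{W_1+W_2}\le\|e^{W_1}\|_\kappa\|e^{W_2}\|_{\kappa'},\qquad Ee^{W_1/\kappa}\le(Ee^{W_1+W_2})^{1/\kappa}\|e^{-W_2/\kappa}\|_{\kappa'}.$$
Thus all limit points of $N^{-1}\log Ee^{W_1+W_2}$ lie in $[Q/\kappa,\kappa Q]$. Let $\kappa\downarrow1$ and apply (R3).

*Part 2.* The difference $H_1(w)-H_1(w')$ is centered normal with variance $2(1-\varrho)(\sigma^2+o(1))/N$. The difference $\Delta=\bar H_2(w)-\bar H_2(w')$ is a sum of centered functions of $(w_t,w_t'')$. By (R1), (A.10) and the expansion used in (A.11), for each fixed real $\lambda$,
$$\log Ee^{\lambda N\Delta}\le(1+o(1))G\lambda^2h\sum_t\bar z_t^2v_t(\varrho)\le G\lambda^2Ns\sqrt{1-\varrho}$$
for large $n$. Apply Markov's inequality with $\lambda=\pm(1-\varrho)^{-1/4}$, and the normal tail bound to the first coordinate. ∎

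### A.8 Proof of Lemma 6

Writing each vector as $\Gamma^{1/2}$ times a standard vector, we may assume $\Gamma=I$. Let $\Xi=\sum_T1(w_T\in\mathcal A)$, so that $E\Xi=m^r\mu$. Fix one choice $T_0$. By symmetry,
$$E\Xi^{1+\delta}=m^rE[1(w_{T_0}\in\mathcal A)\,\Xi^\delta].$$

For a set $\mathcal K$ of $k$ groups, let $U_{\mathcal K}$ be the conditional probability of $w_{T_0}\in\mathcal A$ given the vectors of $T_0$ in those groups. At most $m^{r-k}$ choices $T$ agree with $T_0$ exactly on $\mathcal K$. Given all vectors of $T_0$, each such $w_T$ lies in $\mathcal A$ with probability $U_{\mathcal K}$. Concavity and subadditivity of $x^\delta$ yield
$$E\Xi^{1+\delta}\le m^r\sum_{\mathcal K}m^{(r-k)\delta}E[1(w_{T_0}\in\mathcal A)U_{\mathcal K}^\delta]=m^{r(1+\delta)}\sum_{\mathcal K}m^{-k\delta}EU_{\mathcal K}^{1+\delta}.$$

Apply (R2) with $\varrho^2=k/r$, and then the assumption $\mu^{-(1+\delta)}\le m^r$:
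$$EU_{\mathcal K}^{1+\delta}\le\mu^{(1+\delta)/(1+\delta k/r)}\le\mu^{(1+\delta)(1-\delta k/r)}\le\mu^{1+\delta}m^{k\delta}.$$
Hence $E\Xi^{1+\delta}\le2^r(E\Xi)^{1+\delta}$. Hölder's inequality, $E\Xi\le\|\Xi\|_{1+\delta}P(\Xi>0)^{\delta/(1+\delta)}$, completes the proof. ∎

### A.9 Proof of Theorem 1

Put $K_0=K\sqrt{\tau(1-\tau)}=2^{5/4}3^{-3/4}\pi^{-1/4}\sigma^{1/2}$. By (A.5), it suffices to show that $h^{-3/2}\max_S\pm D_j(\hat a_S)\to K_0$ in probability, uniformly in $j$. Differentiation in $s$ gives, for $y\neq0$,
$$\min_{s>0}\mathcal I_s(s,y)=(|y|/K_0)^{4/3}.\tag{A.12}$$
For $|y|=K_0$ the minimum is attained at $s=\sigma\sqrt{2/3}$. Fix a small $\eta\in(0,1)$. The constants $C$ and $C_1$ below do not depend on $\eta$.

*Upper bound.* On each set $T\subset\mathcal J$ with $1\le|T|\le r$, fix an $\eta$-net of the unit sphere with at most $(3/\eta)^r$ points. Consider quadruples $(j,T,u,s)$ with $j\in\mathcal J\setminus T$, $u$ in this net, and $s\in\{\eta,2\eta,\dots\}\cap(0,R]$. Their number is at most $p(ep/r)^r(3/\eta)^rR/\eta=e^{(1+o(1))N}$.

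By (A.12), the infimum of $\mathcal I_s$ over the closed set $\{x\ge s,\ |y|\ge K_0+\eta\}$ exceeds one. Condition on column $j$ and use (A.7), Lemma 5(1) and a union bound. W.p.a.1, for all quadruples,
$$u^Tg(0)\ge sh\quad\Longrightarrow\quad|D_j(shu)|<(K_0+\eta)h^{3/2}.\tag{A.13}$$

Take any $S=M\cup T\in\mathcal S_j$. If $\|g_T(0)\|<2\eta h$, then (A.4) and Lemma 3(2) give $|D_j(\hat a_S)|\le C\sqrt\eta\,h^{3/2}$.

Otherwise, let $u$ be the net point nearest to $g_T(0)/\|g_T(0)\|$. Then $u^Tg(0)\ge(1-\eta^2/2)\|g_T(0)\|\ge\eta h$. Let $s$ be the largest multiple of $\eta$ with $sh\le u^Tg(0)$. By (A.4), $\|\hat a_S-shu\|\le C\eta h$. Both vectors vanish in coordinate $j$, so Lemma 3(2) and (A.13) give
$$|D_j(\hat a_S)|\le(K_0+C\sqrt\eta)h^{3/2}.$$

*Lower bound.* We treat the plus sign. For the minus sign, replace $K_0$ by $-K_0$ in the definition of $\mathcal A_\eta$ below. Set $s=\sigma\sqrt{2/3}$, and choose $\varrho\in(0,1)$ with $C_s(1-\varrho)^{1/4}\le\eta$. Fix $j$ and condition on its column $z\in\mathcal Z_n$. Define
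$$\mathcal A_\eta=\{w:\|H_{z,s}(w)-(s,K_0)\|<\eta\}.$$
The rate equals one at $(s,K_0)$, is Lipschitz near that point, and decreases along the segment to the origin. By Lemma 5(1), for some $\delta\in(0,1]$, some $C_1>0$ and large $n$,
$$P(w\in\mathcal A_\eta)\ge e^{-N/(1+2\delta)},\qquad P(w\in\mathcal A_{2\eta})\le e^{-(1-C_1\eta)N}.\tag{A.14}$$

From $\mathcal J\setminus\{j\}$ form $r$ disjoint groups of $m=\lfloor(p-r-1)/r\rfloor$ columns, and call the resulting matrix $\mathbf X$. Then $m^r\le e^N$ and $r\log m=(1+o(1))N$. For a choice $T$ of one column per group, put $u_T=r^{-1/2}\mathbf 1_T$ and $w_T=\mathbf Xu_T$.

Let $\mathcal E$ be the set of matrices for which some $w_T$ lies in $\mathcal A_\eta$. Let $\mathcal F$ be the set for which no $w_T$ lies in $\mathcal A_{2\eta}$. Lemma 6 gives $P(\mathcal E)\ge2^{-r/\delta}=e^{-o(N)}$.

We amplify this probability in the spirit of Frieze (1990), using the reverse hypercontractive inequality of Borell (1982), which is contained in (R1). Let $\mathbf X'=\varrho\mathbf X+\sqrt{1-\varrho^2}\,\mathbf X''$, where $\mathbf X''$ is an independent copy. The underlying standard Gaussian arrays have joint covariance at least $(1-\varrho)I$. If $\mathbf X\in\mathcal E$ and $\mathbf X'\in\mathcal F$, then $H_{z,s}(w_T)$ moves by more than $\eta$ for some $T$. By (R1) and Lemma 5(2),
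$$\{P(\mathcal E)P(\mathcal F)\}^{1/(1-\varrho)}\le P(\mathbf X\in\mathcal E,\ \mathbf X'\in\mathcal F)\le m^re^{-2N}\le e^{-N}.$$
Therefore
$$P(\mathcal F)\le e^{-(1-\varrho-o(1))N}.\tag{A.15}$$

It remains to show that the fitted coefficient vector is close to $shu_T$. Decompose
$$g_T(0)=hH_1(w_T)u_T+\Delta_T,\qquad\Delta_T\perp u_T.$$
The columns are i.i.d. Gaussian, so $\Delta_T$ is independent of $w_T$. Moreover, $n\|\Delta_T\|^2$ is $\sigma^2+o(1)$ times a $\chi^2_{r-1}$ variable. Since $P(\chi^2_{r-1}>8C_1\eta N)\le2^{r/2}e^{-2C_1\eta N}$, (A.14) gives
$$P\big(\exists T:\ w_T\in\mathcal A_{2\eta},\ \|\Delta_T\|>C\sqrt\eta\,h\big)\le e^{-(C_1\eta-o(1))N}.\tag{A.16}$$

As $\log p=o(N)$, the sums of (A.15) and (A.16) over $j$ tend to zero. So w.p.a.1 every $j$ has a set $T$ with $w_T\in\mathcal A_{2\eta}$ and $\|g_T(0)-shu_T\|\le C\sqrt\eta\,h$. For $S=M\cup T$, (A.4), (A.7) and Lemma 3(2) give
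$$D_j(\hat a_S)\ge D_j(shu_T)-C\eta^{1/4}h^{3/2}\ge(K_0-2\eta-C\eta^{1/4})h^{3/2}.$$
Letting $\eta\downarrow0$ in both bounds proves the theorem. ∎

### A.10 Proof of Theorem 2

Theorem 1, used with both signs, gives
$$\max_{S\in\mathcal S_j}|\hat q(j|S)|=|L_j|+(K+o_P(1))h^{3/2}$$
uniformly in $j$. Given the errors, the $L_j$ are i.i.d. centered normal with variance $(\Lambda+o(1))/n$. Since $|\mathcal J|\sim p$, we have $\max_j|L_j|=(1+o_P(1))\sqrt{2\Lambda\log p/n}$. The claim for $\tilde q$ follows from (A.6). ∎

### A.11 Proof of Proposition 3.1

We have $\sqrt nL_j\Rightarrow\mathcal N(0,\Lambda)$ and $\sqrt n\,h^{3/2}=(N^3/n)^{1/4}$. If $N^3=o(n)$, Theorem 1 shows that every $\sqrt n\,\hat q(j|\hat S)$ has the same limit.

Otherwise, pass to a subsequence along which $N^3/n\to c\in(0,\infty]$. The maximizing set satisfies
$$\sqrt n\,\hat q(j|\hat S)=\sqrt nL_j+(K+o_P(1))(N^3/n)^{1/4}.$$
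This converges to $\mathcal N(Kc^{1/4},\Lambda)$ if $c$ is finite and diverges otherwise. Relation (A.6) transfers these conclusions to $\tilde q$.

Finally, $N^3=o(n)$ forces $r\le n^{1/3}\le p^{1/3}$ for large $n$, and then $N\ge\frac23r\log p$. Since always $N\le r\log p$, the conditions $N^3=o(n)$ and $r^3\log^3p=o(n)$ are equivalent. ∎

### A.12 Proof of Proposition 3.2

The upper bound follows from (A.5) and Lemma 3(2) with $a'=0$. For the lower bound we use the standard second moment comparison with a planted model.

Let $z$ be column $j$, and form $r$ groups of $m$ columns as in Section A.9. With $b=\sqrt{c_0/8}$, put
$$\mu_t^0=br^{-1/2}h\psi_t,\qquad\mu_t=\mu_t^0-br^{-1/2}h^{1/2}z_t1(|\varepsilon_t|\le h).$$
By (A.3), $\#\{t:|\varepsilon_t|\le h\}=(2+o(1))nh$. For large $n$, therefore, $\|\mu\|^2\le8b^2N/r\le c_0\log p$ and $|\mu_t^0|,|\mu_t|\le r^{-1/2}$.

Define a second law $\mathbb Q$ as follows. Given $z$, choose one column uniformly from each group, and give it independent signs with means $\mu_1,\dots,\mu_n$. Leave the other columns unchanged. The likelihood ratio of the design is the product over groups of $m^{-1}\sum_l\prod_t(1+\mu_tX_{t,l})$. Its second moment, given $z$, is at most
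$$(1+e^{\|\mu\|^2}/m)^r\le\exp(2r^2p^{c_0-1})\to1.$$
The two laws are thus within $o(1)$ in total variation. Lemmas 3 and 4 remain valid under $\mathbb Q$, and it suffices to prove the lower bound under $\mathbb Q$.

Let $T$ be the set of chosen columns, $S=M\cup T$ and $s=b\tau(1-\tau)$. Given $z$ and $T$, each $g_l(0)$ with $l\in T$ has variance at most $1/n$ and mean $\psi^T\mu/n=(s+o(1))h/\sqrt r$. Hence $\|g_T(0)-shu_T\|=o_P(h)$. By (A.4) and Lemma 3(2),
$$D_j(\hat a_S)=D_j(shu_T)+o_P(h^{3/2}).$$

Let $W_\nu$ be $r^{-1/2}$ times a sum of $r$ independent signs with mean $\nu$, and put $P_t(\nu)=P(\varepsilon_t<shW_\nu)$. Differentiating the binomial tail gives
$$P_t'(\nu)=\frac r2\,P\Big\{\mathrm{Bin}\Big(r-1,\frac{1+\nu}2\Big)=\Big\lfloor\frac r2+\frac{\sqrt r\,\varepsilon_t}{2sh}\Big\rfloor\Big\}.$$
By the local limit theorem, $P_t'(\nu)\ge c\sqrt r$ whenever $|\varepsilon_t|\le h$ and $|\nu|\le r^{-1/2}$. Now
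$$E_{\mathbb Q}[nD_j(shu_T)\mid z,T]=\sum_tz_t\{P_t(\mu_t^0)-P_t(\mu_t)\}+\sum_tz_t\{1(\varepsilon_t<0)-P_t(\mu_t^0)\}.$$

In the first sum, each term with $|\varepsilon_t|\le h$ is at least $ch^{1/2}$, and the others vanish. This sum is therefore at least $cnh^{3/2}$.

The second sum has mean zero, because $\mu^0$ does not depend on $z$. Its variance, and the conditional variance of $nD_j(shu_T)$, are both at most
$$\sum_t\sup_{|\nu|\le r^{-1/2}}P(sh|W_\nu|\ge|\varepsilon_t|)\le C\sum_te^{-c\varepsilon_t^2/h^2}\le Cnh,$$
by Hoeffding's inequality and (A.2). Since $\sqrt{nh}=o(nh^{3/2})$, Chebyshev's inequality gives $D_j(shu_T)\ge ch^{3/2}$ w.p.a.1. Relation (A.5) completes the proof. ∎
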